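# A Short Proof of How Pretraining Shapes Implicit Bias in Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning selects one of many solutions to a target task, and pretraining determines which. For diagonal linear networks, Anguita et al. (2026) describe this selection by an explicit penalty that depends on the pretrained function and three initialization parameters. Their proof reconstructs the pretrained weights from conservation laws and then invokes an implicit bias theorem of Azulay et al. (2021). Here we give a short proof that needs neither ingredient. In each stage, the weights are linear combinations of $\cosh\xi$ and $\sinh\xi$, where $\xi$ is the accumulated negative gradient. The scale inherited from pretraining then follows from a double-angle formula, and optimality follows from a tangent-line inequality. The argument treats all relative scales at once. We also correct a factor of two in the readout term of the published formula and show that the assumed convergence of training is automatic for realizable data.

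## 1. Introduction

A fine-tuned network inherits its inductive bias from the weights it learned during pretraining. Diagonal linear networks are simple enough for this inheritance to be computed exactly. Lippl and Lindsey (2024) did so for infinitesimal initial weights. The main theorem of Anguita et al. (2026, Theorem 4.1) covers arbitrary absolute and relative scales, and it underlies their classification of fine-tuning regimes.

The existing proof handles the two stages with different tools. For pretraining, it solves a nonlinear system to recover all four weights in each dimension. For fine-tuning, it cites a theorem derived from a mirror-flow representation. Yet fine-tuning receives only the sum of the two hidden weights, and this sum has a simpler form than either summand. We obtain it from a closed-form solution of the dynamics, and the same solution identifies the fine-tuned function.

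**Specific Contributions.**

- We prove the theorem in three short steps, using only uniqueness for linear differential equations and the tangent-line inequality for convex functions (Section 4).
- We show that the readout scale enters the penalty as $2\gamma_{FT}^2$. The published formula has $\gamma_{FT}^2$ in its place, and in that form it fails on a two-dimensional example (Section 5.2).
- We show that training reaches zero error whenever the data can be fitted, so this need not be assumed (Section 5.3). The main proof does not use this addition.

## 2. Related Work

**Implicit Bias of Diagonal Linear Networks.** For networks with tied layers, Woodworth et al. (2020) wrote the predictor as a hyperbolic sine of the integrated residual and matched it to the optimality conditions of a convex program. This type of argument also appears in Gunasekar et al. (2018), and the resulting penalty is the hyperbolic entropy of Ghai et al. (2020). Azulay et al. (2021, Theorem 1) treated untied layers. Labarrière et al. (2024, Appendix A.2) record the exponential solution for the sum and difference of two untied layers. Our Step 1 is that solution written for both pathways, and our Step 3 follows Woodworth et al. We claim neither idea as new, and we prove both steps in full.

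**Implicit Bias of Fine-Tuning.** The training protocol is due to Lippl and Lindsey (2024), and the theorem is due to Anguita et al. (2026), whose proof is the only one we know. Our contribution is to observe that, in the closed-form solution, the readout initialization cancels from the sum of the hidden weights. This removes the reconstruction that occupies most of their proof. Declèves et al. (2026) study a different protocol, in which the pretrained predictor is not reset to zero.

**Convergence of Training.** Yun et al. (2021), Even et al. (2023) and Labarrière et al. (2024) prove convergence for related diagonal models. Proposition 5.2 applies the standard Polyak–Łojasiewicz argument, as used in the last of these works.

## 3. Theoretical Setup

We use the setting of Anguita et al. (2026). Products, quotients and scalar functions of vectors act element-wise.

### 3.1 Network Architecture

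The network has hidden weights $w^+,w^-\in\mathbb R^D$ and readout weights $v^+,v^-\in\mathbb R^D$. It computes $x\mapsto\langle\beta,x\rangle$, where

$$\beta=v^+w^+-v^-w^-.$$

### 3.2 Network Training

A *stage* of training runs gradient flow on $\frac12\|X\beta-y\|_2^2$, with $X\in\mathbb R^{N\times D}$ and $y\in\mathbb R^N$. Any other normalization of the loss only rescales time. In terms of the accumulated negative gradient

$$\xi(t):=X^\top\int_0^t\bigl(y-X\beta(s)\bigr)\,ds,\tag{1}$$

the flow reads

$$\dot w^\pm=\pm\,\dot\xi\,v^\pm,\qquad \dot v^\pm=\pm\,\dot\xi\,w^\pm.\tag{2}$$

Pretraining uses the data $(X_{PT},y_{PT})$, and fine-tuning uses $(X_{FT},y_{FT})$. As in the original theorem, each stage is assumed to converge to zero training error. The limiting functions are $\hat\beta_{PT}$ and $\hat\beta_{FT}$.

**Initialization.** Pretraining starts from $w^\pm=a_{PT}$ and $v^\pm=b_{PT}$. Its absolute and relative scales are

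$$c_{PT}=a_{PT}^2+b_{PT}^2>0,\qquad \lambda_{PT}=\frac{a_{PT}^2-b_{PT}^2}{c_{PT}}\in[-1,1].$$

Fine-tuning starts from

$$w^\pm_{FT}(0)=w^+_{PT}(\infty)+w^-_{PT}(\infty),\qquad v^\pm_{FT}(0)=\gamma_{FT}\ge0.\tag{3}$$

We exclude only the case $(\lambda_{PT},\gamma_{FT})=(-1,0)$. There the fine-tuning weights are identically zero, and the penalty below is undefined because $k_d=0$.

## 4. Theoretical Characterization of the Implicit Bias

**Theorem 4.1 (Implicit bias; Anguita et al., 2026, with corrected readout term).** *In the setting of Section 3, $\hat\beta_{FT}$ is the unique solution of*

$$\min_{\beta\in\mathbb R^D}\ Q_k(\beta):=\sum_{d=1}^Dq_{k_d}(\beta_d)\qquad\text{s.t.}\quad X_{FT}\beta=y_{FT},$$

*where*

$$q_k(z)=\frac{\sqrt k}{4}\left(1-\sqrt{1+\frac{4z^2}{k}}+\frac{2z}{\sqrt k}\operatorname{arcsinh}\frac{2z}{\sqrt k}\right),$$

$$k_d=\left(2c_{PT}(1+\lambda_{PT})\Bigl(1+\sqrt{1+(\hat\beta_{PT,d}/c_{PT})^2}\Bigr)+2\gamma_{FT}^2\right)^2.\tag{4}$$

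*Proof.*

**Step 1: The weights in either stage.** Each stage starts from $w^\pm=a$ and $v^\pm=b$ for some $a,b\in\mathbb R^D$. Put $c=a^2+b^2$. Then

$$w^\pm=a\cosh\xi\pm b\sinh\xi,\qquad v^\pm=b\cosh\xi\pm a\sinh\xi.\tag{5}$$

Indeed, with $\xi$ taken from the actual trajectory, (2) is a linear system with continuous coefficients. The right-hand sides of (5) solve it and have the correct values at $t=0$, so (5) holds by uniqueness. Since $v^\pm w^\pm=ab\cosh2\xi\pm\frac c2\sinh2\xi$, we get

$$\beta=c\sinh2\xi,\qquad w^++w^-=2a\cosh\xi.\tag{6}$$

**Step 2: Pretraining.** By (6), at every time,

$$(w^++w^-)^2=2a^2(1+\cosh2\xi)=2a^2\Bigl(1+\sqrt{1+(\beta/c)^2}\Bigr).\tag{7}$$

In pretraining, $c=c_{PT}$ and $2a^2=c_{PT}(1+\lambda_{PT})$. Letting $t\to\infty$ and using (3), the value of $c$ in fine-tuning is

$$c_{FT}=c_{PT}(1+\lambda_{PT})\Bigl(1+\sqrt{1+(\hat\beta_{PT}/c_{PT})^2}\Bigr)+\gamma_{FT}^2=\tfrac12\sqrt k.$$

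**Step 3: Fine-tuning.** Differentiation gives $q_k'(z)=\frac12\operatorname{arcsinh}(2z/\sqrt k)$. This is strictly increasing, so $Q_k$ is strictly convex. By (6) and Step 2, throughout fine-tuning,

$$\nabla Q_k(\beta(t))=\tfrac12\operatorname{arcsinh}\bigl(\beta(t)/c_{FT}\bigr)=\xi(t).$$

By (1), this vector is orthogonal to $\ker X_{FT}$. By continuity, so is $\nabla Q_k(\hat\beta_{FT})$. The point $\hat\beta_{FT}$ is feasible, and any other feasible $z$ has $z-\hat\beta_{FT}\in\ker X_{FT}$. Hence

$$Q_k(z)>Q_k(\hat\beta_{FT})+\bigl\langle\nabla Q_k(\hat\beta_{FT}),\,z-\hat\beta_{FT}\bigr\rangle=Q_k(\hat\beta_{FT}).\qquad\blacksquare$$

## 5. Understanding the Proof and the Statement

### 5.1 What Has Been Simplified?

The proof of Anguita et al. (2026, Appendix B.1) has five components:

1. It imports conservation laws for $(w^\pm)^2-(v^\pm)^2$ and $w^+w^-+v^+v^-$.
2. It writes $(w^\pm,v^\pm)=\sqrt{c_{PT}\lambda_{PT}}\,(\cosh\theta^\pm,\sinh\theta^\pm)$.
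3. It solves two nonlinear equations for $\theta^+$ and $\theta^-$.
4. It expands $(w^++w^-)^2$ term by term, using half-angle and product-to-sum identities.
5. It cites Theorem 1 of Azulay et al. (2021) for the whole fine-tuning stage.

Equations (5)–(7) replace the first four components. Given (6), the fifth reduces to Step 3. The proof above therefore includes the part that was previously cited.

The new proof also needs no case distinction. Over the reals, the parametrization by $\theta^\pm$ requires $\lambda_{PT}>0$, so balanced and negative relative scales call for a further argument. Equation (5) holds for all real $a$ and $b$.

Equation (6) also explains the role of the relative scale. The network function depends on the initialization only through $a^2+b^2$, whereas the weights passed to fine-tuning are proportional to $a$. Thus $\lambda_{PT}$ has no effect on the pretrained function and enters fine-tuning only through the factor $1+\lambda_{PT}$.

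### 5.2 The Role of the Readout Scale

The published formula has $\gamma^2$ where (4) has $2\gamma_{FT}^2$, and its proof takes $\gamma=\gamma_{FT}$. The discrepancy arises in the last line of that proof. It obtains the same $c_{FT}$ as we do and sets $k=4c_{FT}^2$, but does not double the readout term when expanding this expression. The published formula is therefore correct with $\gamma=\sqrt2\,\gamma_{FT}$. The factor is needed:

**Proposition 5.1.** *Theorem 4.1 is false if $2\gamma_{FT}^2$ is replaced by $\gamma_{FT}^2$ in (4).*

*Proof.* Appendix A.1 gives a counterexample with $D=2$. $\blacksquare$

As a check, take $\lambda_{PT}=0$ and let $c_{PT}\to0$ with $\hat\beta_{PT}$ fixed. Then (4) gives $\sqrt{k_d}\to2(|\hat\beta_{PT,d}|+\gamma_{FT}^2)$, which recovers the penalty of Lippl and Lindsey (2024, Section 3.3) up to an overall constant factor. Because the correction only rescales one parameter, the set of learning regimes found by Anguita et al. is unchanged.

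### 5.3 Does Training Converge?

The convergence assumption holds whenever both datasets can be fitted by linear functions.

**Proposition 5.2.** *Consider a stage started from $w^\pm=a$ and $v^\pm=b$, with $c_{\min}:=\min_d(a_d^2+b_d^2)>0$. Suppose that $X\neq0$ and $y\in\operatorname{range}X$, and let $\sigma$ be the smallest nonzero singular value of $X$. Then the flow exists for all $t\geq 0$, the weights converge, and*

$$\|y-X\beta(t)\|_2\le e^{-2c_{\min}\sigma^2t}\,\|y\|_2.$$

*Proof.* Differentiating (6) gives a linear differential inequality for the loss. See Appendix A.2. $\blacksquare$

The proposition applies to pretraining because $c_{PT}>0$. It then applies to fine-tuning because $c_{FT}>0$ by Step 2. If $X=0$, realizability forces $y=0$, and the weights do not move.

## 6. Conclusion

The implicit bias of pretraining and fine-tuning in diagonal linear networks follows from two identities, $\beta=c\sinh2\xi$ and $w^++w^-=2a\cosh\xi$. Eliminating $\xi$ between them gives the scale that fine-tuning inherits. Solving the first for $\xi$ gives the gradient of the penalty. Our argument concerns the implicit bias theorem only. The generalization formulas that Anguita et al. derive from it still rest on the replica assumption.

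## Appendix A. Proofs of the Additional Results

### A.1 Proof of Proposition 5.1

Take $D=2$, $c_{PT}=1$, $\lambda_{PT}=0$ and $\gamma_{FT}=1$, with

$$X_{PT}=I_2,\qquad y_{PT}=(0,\sqrt3)^\top,\qquad X_{FT}=(1\ \ 1),\qquad y_{FT}=7.$$

By Proposition 5.2, both stages converge to zero training error. In particular, $\hat\beta_{PT}=(0,\sqrt3)$.

For any positive $k$, the minimizer of $Q_k$ on the line $z_1+z_2=7$ is determined by $q'_{k_1}(z_1)=q'_{k_2}(z_2)$, that is, by $z_1/\sqrt{k_1}=z_2/\sqrt{k_2}$. Equation (4) gives $\sqrt k=(6,8)$, so gradient flow converges to $(3,4)$ by Theorem 4.1. The altered formula gives $\sqrt k=(5,7)$, with minimizer $(35/12,\,49/12)\neq(3,4)$. $\blacksquare$

### A.2 Proof of Proposition 5.2

Step 1 does not use convergence, so (5) and (6) hold on the maximal interval of existence of the flow. Let $r=y-X\beta$. Then $r\in\operatorname{range}X$, so $\|X^\top r\|_2\ge\sigma\|r\|_2$. From (1) and (6), $\dot\beta=2c\cosh(2\xi)\,(X^\top r)$, and therefore

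$$\frac{d}{dt}\|r\|_2^2=-4\sum_{d=1}^Dc_d\cosh(2\xi_d)\,(X^\top r)_d^2\le-4c_{\min}\sigma^2\|r\|_2^2.$$

Since $r(0)=y$, the stated bound holds on that interval. Hence $\dot\xi=X^\top r$ is absolutely integrable there, and $\xi$ is bounded. By (5) the weights are bounded, so the flow exists for all $t\ge0$. Absolute integrability then gives convergence of $\xi(t)$, and (5) gives convergence of the weights. $\blacksquare$
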